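# Sharp Thresholds and Edge Effects in Mutual Neighborhood Clustering

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A partition means little if uniform data would have been split too. The mutual neighborhood clustering algorithm (MNCA) joins two points when the ranks they give each other sum to at most $d$. Smith estimated the least $d$ that keeps $N$ uniform points in one cluster, using a formula for mutual near neighbors in a Poisson process and three simplifying assumptions. His estimate is $2\ln N+O(1)$ in every dimension. We remove all three assumptions for data in a fixed convex polytope of dimension $K\ge2$. As $N\to\infty$, the least $d$ is $(\kappa+o(1))\ln N$ in probability and has bounded fluctuations, where $\kappa$ is given by an entropy minimization at the faces. We also extend the Poisson formula to points on a face. For the cube, $\kappa$ is within absolute constant factors of $(1/\ln 2)^K/K$. For all convex polygons it is the same number, less than $1.03$.**

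*Index Terms*— **Clustering, edge effects, large deviations, Poisson point processes, random graphs.**

## I. Introduction

A user of the MNCA [1] needs to know how small its threshold can be before structureless data falls apart. Smith [2] approached this question through the probability $P_n(m)$ that a Poisson point is the $m$th nearest neighbor of its own $n$th nearest neighbor. A formula for $P_n(m)$ also appears in Cox [3]; see [4], [5] for related results. Smith then set aside dependence among ranks and edge effects, and replaced the threshold graph by a purely random graph.

The closest rigorous work concerns $k$-nearest neighbor graphs. Brito *et al.* [6] showed that logarithmic $k$ connects the mutual graph, in which both ranks must be at most $k$. In the square, the threshold of that graph lies between $0.7209\ln N$ [7] and $0.9684\ln N$ [8]. Such bounds transfer to the MNCA with a loss of a factor of two. For the graph in which either rank suffices, again in the square, Balister *et al.* [9] proved that a critical constant exists, and Falgas-Ravry and Walters [10] proved that the transition has bounded width.

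We determine the MNCA threshold to first order, and prove that its width is bounded, in every convex polytope of dimension $K\ge2$ (Theorem 1). We extend Smith's formula to the boundary (Theorem 2). This leads to the exact order of growth in $K$ of the threshold constant of the cube (Theorems 3 and 4), which is exponential and is caused by edge effects.

## II. Approach

We show that a disconnected threshold graph has, with high probability, a spatially small cluster. Near such a cluster the polytope looks like a cone. The chance of a small cluster in a cone is governed by the least unlikely density of points that produces one. The threshold balances this chance against the number of available locations along each face.

The reduction to local events and the discretization of densities follow [7], [9]. Deleting points to bound the width is an idea of [10], which we combine with scale invariance. A maximum over faces also occurs for graphs with a fixed connection radius [11].

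## III. The MNCA and Its Barriers

Let $B(x,r)$ be the open ball and $|S|$ the volume of $S$. We regard point sets as counting measures and nonnegative functions as densities. For a measure $\mu$, put
$$w_\mu(x,y)=\mu(B(x,|x-y|))+\mu(B(y,|x-y|)).$$
For two points of a data set $\mathcal X$ without tied distances, $w_{\mathcal X}$ is the sum of their mutual ranks. The graph $G_d$ joins pairs of weight at most $d$, and its components are the MNCA clusters.

A *cone* $T$ is a closed convex cone with apex $0$ and nonempty interior, possibly $\mathbb R^K$. Write $V(x,r)=|T\cap B(x,r)|$ and $v=V(0,1)$. Since $x+T\subset T$, we have $V(x,r)\ge vr^K$ for $x\in T$.

A *barrier of level $a>0$* in $T$ is a triple $(\rho,A,A')$ with the following properties.

- $A$ and $A'$ are disjoint closed subsets of $T$, and $A$ is nonempty and bounded.
- $\rho$ is a bounded density on $T$ that equals $1$ outside a bounded set and vanishes off $A\cup A'$.
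- $w_\rho(x,y)\ge a$ for all $x\in A$ and $y\in A'$.

Its *cost* is $H(\rho)=\int_T h(\rho)$, where $h(s)=s\ln s-s+1$. Let $I(T)$ be the infimum of the cost over barriers of level $1$. By dilation, the infimum at level $a$ is $aI(T)$.

For $\theta>0$ we have $h(s)\ge\theta s-(e^\theta-1)$. Hence, if $S,Z\subset T$, $|S|<\infty$, and $\rho=0$ on $Z$, then
$$H(\rho)\ge |Z|+\theta\rho(S)-(e^\theta-1)|S|. \tag{1}$$

We note that $0<I(T)<\infty$. For finiteness, take $A=\{0\}$, $A'=T\setminus B(0,r)$ and $\rho=1_{A'}$, with $r$ large. For $y\in A'$, the ball $B(3y/2,|y|/2)$ lies in $B(y,|y|)$ and has mass at least $v(r/2)^K\ge1$.

For positivity, let $x\in A$, $y\in A'$ be a closest pair of a level-one barrier, at distance $r$. The lens $B(x,r)\cap B(y,r)$ misses $A\cup A'$ and meets $T$ in volume at least $v(r/2)^K$. One of the two balls has mass at least $1/2$. So (1), with $(e^\theta-1)|B(0,1)|=v2^{-K}$, gives $H(\rho)\ge\theta/2$.

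## IV. Assumptions

The data are $N$ independent uniform points in a convex polytope $\Omega\subset\mathbb R^K$ with nonempty interior, and $K\ge2$. The polytope is fixed as $N\to\infty$, and ranks are not truncated. Let $D_N$ be the least $d$ for which $G_d$ is connected.

The faces of $\Omega$ include $\Omega$ itself. The tangent cone $T_F$ of a face $F$ is the intersection of the facet half-spaces whose boundaries contain $F$, translated so that a point of $F$ is at $0$. In particular $T_\Omega=\mathbb R^K$.

Positive constants $c,C$ may change from line to line. In Sections V and VI they may depend on the geometry and on other fixed parameters, but not on $N$, $d$ or $u$. In Sections VII and VIII they are absolute.

## V. Derivation

*Theorem 1:* Under the assumptions of Section IV, let
$$\kappa=\kappa(\Omega)=\max_F\frac{\dim F}{K\,I(T_F)}.$$

(a) $D_N/\ln N\to\kappa$ in probability.

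(b) There are integers $d_N$ and a constant $C$ such that, for every integer $u\ge1$,
$$\limsup_{N\to\infty}P[D_N>d_N+u]\le Ce^{-u/C},\qquad \limsup_{N\to\infty}P[D_N<d_N-u]\le 2\exp(-e^{u/C}/C).$$

Thus, for fixed $\alpha\le1/2$ and large $N$, the $(1-\alpha)$ quantile sought in [2] is within $O(\ln(1/\alpha))$ of $d_N$, and $d_N\sim\kappa\ln N$.

Put $\tau=\ln N$, and dilate the data so that it forms a uniform sample $\mathcal X$ in $t\Omega$, where $\tau|t\Omega|=N$. Let $a_1=\kappa/2$ and $a_2=2\kappa$. Call an integer $d$ *admissible* if $a_1\tau\le d\le a_2\tau$.

For a locally finite set $\xi$, let $E_x(d,R)$ be the event that $\xi(B(x,R))>d$ and some nonempty $A\subset\xi\cap B(x,R)$ satisfies
$$w_\xi(y,z)>d\quad\text{for all }y\in A,\ z\in\xi\setminus A.$$
When $|y-z|\ge2R$, this inequality follows from $\xi(B(x,R))>d$. So the event depends only on $\xi\cap B(x,5R)$. It persists if $d$ is decreased or $B(x,R)$ is replaced by a ball containing it.

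Let $p_T(\tau,d,R)$ be the probability of $E_0(d,R)$ for a Poisson process of intensity $\tau$ on $T$, and set
$$\Lambda_R(d)=\sum_F t^{\dim F}p_{T_F}(\tau,d,R).$$
Fix a maximal $1$-separated subset $\mathcal N$ of $t\Omega$.

*Lemma 1:* There is a constant $R_0$ such that the following holds with probability tending to one. Whenever $d$ is admissible and $G_d$ is disconnected, $E_x(d,R_0)$ occurs for some $x\in\mathcal N$.

*Proof:* By convexity, $|t\Omega\cap B(x,r)|$ is between $cr^K$ and $Cr^K$ for $x\in t\Omega$ and $r\le t$. Apply Chernoff bounds to the $O(t^K)=o(N)$ balls centered on a fine net. We obtain constants $r_0,r_1$ such that, with probability tending to one, every ball centered in $t\Omega$ has

- fewer than $a_1\tau/2$ points if its radius is $r_0$, and
- more than $a_2\tau$ points if its radius is $r_1$.

Then points within distance $r_0$ are adjacent, and all edges are shorter than $r_1$.

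Take a bi-Lipschitz map of $[0,1]^K$ onto $\Omega$, for instance a radial one, and compose it with dilation by $t$. Divide the cube into $\lceil t/\delta\rceil^K$ equal subcubes, and call their images *tiles*. For a small constant $\delta$, any two points in the same or neighboring tiles are within distance $r_0$. Each tile has volume at least a constant $v_0>0$, and an edge changes each grid coordinate by at most a constant integer $s\ge1$.

Fix an integer $k\ge2/v_0$ and let $b=2sk^K+1$. A *block* is a $b\times\dots\times b$ array of tiles. Any $k$ given tiles are all empty with probability at most $e^{-kv_0\tau}\le N^{-2}$. So, with probability tending to one, every block has fewer than $k$ empty tiles.

A *slab* of a block consists of its tiles with one grid coordinate prescribed. Call it *full* if none of its tiles is empty. Each direction has fewer than $k$ slabs that are not full, so fewer than $k^K$ tiles of the block lie in no full slab.

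The points of a full slab are connected in $G_d$. Full slabs exist in every direction, and slabs in different directions intersect. As $K\ge2$, all points in the full slabs of a block belong to one component. Two blocks that differ by a unit shift share more than $2k^K$ tiles, so they share a tile lying in a full slab of each. The component is therefore the same for all blocks.

Any other component meets fewer than $k^K$ tiles of each block. Suppose it met $k^K$ tiles altogether. Exploring it edge by edge would find $k^K$ tiles within grid distance $sk^K$ of the first, and these lie in one block, a contradiction. So its diameter is at most a constant $M$. Take $R_0=\max(M+2,r_1)$. ∎

*Lemma 2:* For each sufficiently large fixed $R$, uniformly over admissible $d$,
$$P[D_N>d]\le C\Lambda_R(d)+o(1),\qquad P[D_N\le d]\le 2e^{-\Lambda_R(d)/C}+o(1).$$

*Proof:* The sample is a Poisson process of intensity $\tau$ on $t\Omega$ conditioned to have $N$ points. Consider an event determined by a region of at most half the volume. Conditioning multiplies its probability by at most
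$$\frac{\max_jP[\mathrm{Poisson}(N')=j]}{P[\mathrm{Poisson}(N)=N]}\le\sqrt2+o(1)\le2,$$
where $N'\ge N/2$ is the mean count outside the region.

Let $x\in\mathcal N$. Let $f$ be the sum of the distances to those facet hyperplanes of $t\Omega$ that meet $B(x,5R_0)$. The function $f$ is affine on $t\Omega$, satisfies $f(x)\le C$, and at each vertex is either $0$ or at least $ct$.

Write $x$ as a convex combination of vertices. Those with $f>0$ have total weight at most $C/t$. So, for large $t$, the zero set of $f$ in $t\Omega$ is a nonempty face $tF$, and $|x-z|\le C$ for some $z\in tF$. Inside $B(x,5R_0)$, the polytope coincides with $z+T_F$. Hence, for large $R$,
$$P[E_x(d,R_0)]\le2p_{T_F}(\tau,d,R).$$
Only $O(t^{\dim F})$ points of $\mathcal N$ are within bounded distance of $tF$. Lemma 1 now gives the first inequality.

For the second, let $F$ give the largest term of $\Lambda_R(d)$. In the dilate of a fixed compact part of its relative interior, choose at least $ct^{\dim F}$ points $z$. We can arrange that the balls $B(z,5R)$ are disjoint, cover at most half of $t\Omega$, and meet only facet hyperplanes containing $tF$.

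For the Poisson process, the events $E_z(d,R)$ are independent and have probability $p_{T_F}(\tau,d,R)$. If $G_d$ is connected, none of them occurs, unless the whole sample lies in these balls. That exception has probability at most $2^{-N}$. ∎

*Proof of Theorem 1:* We use Lemmas 3 and 4 of the next section. Note that $t=e^{\tau/K+o(\tau)}$. By Lemma 3, if $a>\kappa$ then $\Lambda_R(a\tau)\to0$ for every $R$. If $0<a<\kappa$, then $\Lambda_R(a\tau)\to\infty$ for large $R$. Lemma 2 gives (a).

For (b), fix $R$ so large that Lemma 2 applies and $\Lambda_R(3\kappa\tau/4)\to\infty$. Let $d_N$ be the least positive integer with $\Lambda_R(d_N)\le1$. For large $N$ it lies between $3\kappa\tau/4$ and $3\kappa\tau/2+1$. For fixed $u$ and admissible $d$, Lemma 4 gives
$$\Lambda_R(d+u)\le Ce^{-u/C}\Lambda_R(d)+o(1).$$
Taking $d=d_N$ gives $\Lambda_R(d_N+u)\le Ce^{-u/C}+o(1)$. Taking $d=d_N-u-1$ gives $\Lambda_R(d_N-u-1)\ge(1-o(1))e^{u/C}/C$. Apply Lemma 2 to both. ∎

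## VI. Small Clusters in a Poisson Process

Throughout this section $\xi$ is a Poisson process of intensity $\tau\to\infty$ on a fixed cone $T$.

*Lemma 3:* For $a>0$,
$$\sup_R\,\limsup_{\tau\to\infty}\frac{\ln p_T(\tau,a\tau,R)}{\tau}\ \le\ -aI(T)\ \le\ \sup_R\,\liminf_{\tau\to\infty}\frac{\ln p_T(\tau,a\tau,R)}{\tau}.$$

*Proof:* Fix $R$ and $0<\varepsilon<a$. Partition $T\cap B(0,6R)$ into finitely many cells of positive volume and diameter at most $\delta\le R/9$. Set $\rho=\xi(Q)/(\tau|Q|)$ on each cell $Q$, and $\rho=1$ elsewhere in $T$.

The quantity $\tau H(\rho)$ is a sum of independent terms, one for each cell. By the two Chernoff bounds, each term exceeds $s$ with probability at most $2e^{-s}$. Thus $E[e^{\theta\tau H(\rho)}]$ is bounded for every $\theta<1$, and
$$P[H(\rho)\ge s]\le e^{-\tau s+o(\tau)}.$$
For the left inequality it therefore suffices to show that, for small $\delta$, the event $E_0(a\tau,R)$ forces $H(\rho)\ge(a-\varepsilon)I(T)$. We may assume $H(\rho)\le aI(T)$.

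Let $A$ witness the event, and let $A_*$ be the closure of the union of the cells meeting $A$. Let $A_*'$ be the closure of the union of $T\setminus B(0,6R)$ and the cells meeting $\xi\setminus A$. Take $x_*\in A_*$ and $y_*\in A_*'$ at distance $r$.

If $r\ge2R+2\delta$, then $B(x_*,r)$ contains every cell meeting $B(0,R)$, so $w_\rho(x_*,y_*)>a$.

Otherwise there are $x\in A$ and $y\in\xi\setminus A$ within $\delta$ of $x_*$ and $y_*$. Every cell meeting $B(x,|x-y|)$ lies in $B(x_*,r+4\delta)$, and likewise for $y$. Both enlarged balls lie in $B(0,6R)$. Hence
$$\rho(B(x_*,r+4\delta))+\rho(B(y_*,r+4\delta))>a.$$
The two shells of width $4\delta$ have volume $O(\delta)$. By (1), their total mass is at most $2(aI(T)+Ce^\theta\delta)/\theta$. This is below $\varepsilon$ if we first choose $\theta$ large and then $\delta$ small.

In both cases $w_\rho(x_*,y_*)\ge a-\varepsilon>0$, and in particular $x_*\ne y_*$. So $(\rho,A_*,A_*')$ is a barrier of level $a-\varepsilon$, as required.

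For the right inequality, take a barrier $(\rho,A,A')$ of level $a+2\varepsilon$ and cost at most $(a+2\varepsilon)(I(T)+\varepsilon)$. Choose $R$ so that $A\subset B(0,R)$ and $\rho(B(0,R))>a$. Add to $A$ a small closed neighborhood in $T$ of one of its points, and replace $\rho$ there by $\max(\rho,1)$. The cost does not increase, and now $\rho(A)>0$. If the neighborhood is small enough, it lies in $B(0,R)$ and misses $A'$. By uniform continuity, we then also have $w_\rho\ge a+\varepsilon$ for all pairs in $A\times A'$ at distance below $2R$.

Consider a Poisson process of intensity $\tau\rho$. Its counts divided by $\tau$ converge in probability to the $\rho$-masses, uniformly over balls in $B(0,5R)$. Uniformity follows by bracketing with finitely many balls. So $E_0(a\tau,R)$ has probability $q_\tau\to1$ for this process. Its relative entropy with respect to $\xi$ is $\tau H(\rho)$. The data processing inequality gives
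$$-q_\tau\ln p_T(\tau,a\tau,R)\le\tau H(\rho)+\ln2 .$$
Let $\tau\to\infty$ and then $\varepsilon\to0$. ∎

*Lemma 4:* Fix $R$ and $a_1>0$. There is $C$ such that, for every integer $u\ge1$, all sufficiently large $\tau$, and all $d\ge a_1\tau$,
$$p_T(\tau,d+u,R)\le Ce^{-u/C}p_T(\tau,d,R)+e^{-2\tau}.$$

*Proof:* By Chernoff bounds there are constants $b$ and $r_0\le1$ such that both of the following hold outside an event of probability $e^{-2\tau}$.

- $\xi(B(0,5R))\le b\tau$.
- Every ball of radius $r_0$ centered in $B(0,R+1)$ has fewer than $a_1\tau/2$ points.

Suppose these hold and $A$ witnesses $E_0(d+u,R)$. A closest pair $x\in A$, $y\in\xi\setminus A$ has $|x-y|>r_0$, and its lens contains no point of $\xi$. The lens includes a ball of radius $r_0/2$ centered in $T\cap B(0,R+1)$. Fix in advance a finite $r_0/4$-net $z_1,\dots,z_k$ of $T\cap B(0,R+1)$. Then one of the sets $S_j=T\cap B(z_j,r_0/4)$ contains no point of $\xi$.

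Delete each point independently with probability $\varepsilon=u/(8b\tau)$. For large $\tau$, the point $x$ is deleted with probability at most $1/4$. By Markov's inequality, more than $u/2$ points of $B(0,5R)$ are deleted with probability at most $1/4$. If neither happens, the retained points satisfy $E_0(d,R)$, because each relevant weight falls by at most $u$. Moreover, some $S_j$ contains no deleted point.

The retained and deleted points are independent Poisson processes. Therefore
$$\tfrac12\big(p_T(\tau,d+u,R)-e^{-2\tau}\big)\le k\,e^{-\varepsilon\tau v(r_0/4)^K}\,p_T((1-\varepsilon)\tau,d,R).$$
Ranks and cones are invariant under dilation, so
$$p_T((1-\varepsilon)\tau,d,R)=p_T(\tau,d,(1-\varepsilon)^{1/K}R)\le p_T(\tau,d,R).$$
Since $\varepsilon\tau=u/(8b)$, the lemma follows. ∎

## VII. Mutual Near Neighbors at a Face

Add a point $X$ at the apex of a homogeneous Poisson process on a cone $T$. Let $P^T_n(m)$ be the probability that $X$ is the $m$th nearest neighbor of its own $n$th nearest neighbor. With $\sigma$ denoting surface measure on the unit vectors $e$ of $T$, define
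$$J(T)=|\{y\in T:V(y,|y|)\le1\}|=\frac1K\int\frac{d\sigma(e)}{V(e,1)}.$$

*Theorem 2:* Let $U$ be a uniformly random unit vector of $T$, and put
$$p=|T\cap B(U,1)\cap B(0,1)|/v,\qquad q=V(U,1)/v-p.$$
For $0\le y,z<1$,
$$\sum_{n,m\ge1}P^T_n(m)\,y^{n-1}z^{m-1}=E\left[\frac1{1+q(1-z)-y(1-p+pz)}\right]. \tag{2}$$
For every $m$, the expected number of points having $X$ as their $m$th nearest neighbor is $\sum_nP_n^T(m)=J(T)$.

*Proof:* We condition on the distance, as in [2], and also on the direction. At unit intensity the $n$th neighbor is $rU$, where $g=vr^K$ is gamma distributed with shape $n$ and independent of $U$. Given $r$ and $U$, the variable $m-1$ is the sum of independent binomial$(n-1,p)$ and Poisson$(qg)$ variables. Averaging over $g$ gives the generating function
$$(1-p+pz)^{n-1}(1+q(1-z))^{-n}.$$
Summing over $n$ proves (2). As $y\uparrow1$, its right side tends to $E[1/(p+q)]/(1-z)=J(T)/(1-z)$. ∎

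For $T=\mathbb R^K$, we have $p=\beta_K$, the fraction of a unit ball covered by another at unit distance, and $q=1-\beta_K$. Then (2) is the generating function of Theorem 1 of [2], and $J=1$. At $y=z$ it equals $1/((1-z)(2-\beta_K+\beta_Kz))$, so the mean degree in $G_d$ is $d/2+O(1)$. A purely random graph becomes connected at mean degree $\ln N+O(1)$. The method of [2] therefore yields $2\ln N+O(1)$ for each fixed significance level.

At the faces of a cube, $J$ can be far smaller than $1$. Points that are rarely anyone's neighbor are familiar in high-dimensional data [12], and the next theorem measures this effect. Let $O_\ell=[0,\infty)^\ell\times\mathbb R^{K-\ell}$. For $x\in O_\ell$, let
$$W(x)=\{y\in O_\ell: V(x,|x-y|)\le\tfrac14\ \text{ and }\ V(y,|x-y|)\le\tfrac14\}.$$

*Theorem 3:* There are absolute constants $c,C,K_0$ such that, for $K\ge K_0$, $0\le\ell\le K$ and all $x\in O_\ell$,
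$$c(\ln2)^\ell\le J(O_\ell)\le C(\ln2)^\ell,\qquad |W(x)|\ge c(\ln2)^\ell .$$

*Proof:* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $y\in O_\ell$ and $\lambda>0$, put
$$\Gamma_\lambda(y)=\int_{O_\ell}e^{-\lambda|z-y|^2/2}dz=(2\pi/\lambda)^{K/2}\prod_{i\le\ell}\Phi(\sqrt\lambda\,y_i).$$

*Upper bound on $J$.* Since $\int_0^\infty\varphi/\Phi=\ln2$, the substitution $y=\sqrt\lambda\,e$ gives
$$(\ln2)^\ell=\int_{O_\ell}\frac{\exp(-|y|^2/2)}{\Gamma_1(y)}dy=\int d\sigma(e)\int_0^\infty\frac{\exp(-\lambda/2)}{\Gamma_\lambda(e)}\frac{d\lambda}{2\lambda}. \tag{3}$$

Fix a unit vector $e$. By the Brunn–Minkowski inequality, $V(e,r)^{1/K}$ is concave in $r$. A supporting line at $r=1$ has nonnegative slope and is nonnegative at $r=0$. Hence $V(e,r)\le V(e,1)\exp(\gamma(r-1))$ for some $\gamma\in[0,K]$.

Insert this bound in $\Gamma_\lambda(e)=\int_0^\infty V(e,r)\lambda r\exp(-\lambda r^2/2)\,dr$ and complete the square:
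$$\exp(\lambda/2)\,\Gamma_\lambda(e)\le V(e,1)\exp\Big(\frac{(\lambda-\gamma)^2}{2\lambda}\Big)\int_0^\infty\lambda r\exp\Big(-\frac\lambda2\Big(r-\frac\gamma\lambda\Big)^2\Big)dr.$$
For $\gamma+1\le\lambda\le\gamma+1+\sqrt{\gamma+1}$, the right side is at most $C\sqrt\lambda\,V(e,1)$. This range contributes at least
$$\frac{c}{(\gamma+1)V(e,1)}\ge\frac{c}{2KV(e,1)}$$
to the inner integral in (3). Thus $(\ln2)^\ell\ge cJ(O_\ell)$.

*Two normal approximations.* Suppose $g_1,\dots,g_K$ are independent, with densities at most $3\varphi$ everywhere and at least $\varphi/2$ on $(0,\infty)$. Let
$$S=\sum_i\big(g_i^2/2+\psi_i(g_i)\big),\qquad -\ln2\le\psi_i\le0.$$
The summands have variances between two positive absolute constants and uniformly bounded third moments. By the Berry–Esseen theorem, the distribution function of $S$ is uniformly within $C/\sqrt K$ of the normal one with the same mean and variance. So there is an absolute $L$ such that, for large $K$,
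$$\sup_sP[s\le S\le s+1]\le C/\sqrt K,\qquad P[|S-E[S]|\le L]\ge1/\sqrt K. \tag{4}$$

Let $Z$ have density $e^{-\lambda|z-y|^2/2}/\Gamma_\lambda(y)$ on $O_\ell$. Then $S=\lambda|Z-y|^2/2$ has the above form. Summing the first bound of (4) over unit intervals gives
$$V(y,r)=\Gamma_\lambda(y)\,E[e^S;\,S<\lambda r^2/2]\le C_1K^{-1/2}e^{\lambda r^2/2}\,\Gamma_\lambda(y), \tag{5}$$
with $C_1$ absolute.

*Lower bounds.* Fix $x$, and define
$$M(y)=e^{\lambda|y-x|^2/2}(2\pi/\lambda)^{K/2}\prod_{i\le\ell}\Phi\big(\sqrt\lambda\max(x_i,y_i)\big).$$
By (5), applied at both $x$ and $y$, we have $y\in W(x)$ whenever $M(y)\le M_0:=\sqrt K/(4C_1)$. Also
$$Q:=\int_{O_\ell}\frac{dy}{M(y)}=\prod_{i\le\ell}f(\sqrt\lambda\,x_i),\qquad f(a)=\int_0^\infty\frac{\varphi(s-a)}{\Phi(\max(a,s))}ds\le2.$$

We claim that $f(a)\ge\ln2$ for $a\ge0$. Write $b=\Phi(a)\ge1/2$. For $g\ge0$ we have $\Phi(a+g)\le\min(1,\Phi(g)+b-\frac12)$. Therefore
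$$f(a)=\frac{b-\frac12}{b}+\int_0^\infty\frac{\varphi(g)}{\Phi(a+g)}dg\ \ge\ \frac12-\frac1{2b}+b-\ln b.$$
The last expression equals $\ln2$ at $b=1/2$, and its derivative $(2b^2-2b+1)/(2b^2)$ is positive. This proves the claim, so $Q\ge(\ln2)^\ell$.

Let $Y$ have density $1/(QM)$ on $O_\ell$. The variables $g_i=\sqrt\lambda(Y_i-x_i)$ are independent. They satisfy the density bounds above because $\ln2\le f\le2$. Thus
$$\ln M(Y)=\tfrac K2\ln(2\pi/\lambda)+S,$$
with $S$ of the form used in (4). The mean of $S$ is continuous and bounded as a function of $\lambda$. We can therefore choose $\lambda$ so that $E[\ln M(Y)]=\ln M_0-L$. By (4),
$$|W(x)|\ge Q\,E\big[M(Y);\,e^{-2L}M_0\le M(Y)\le M_0\big]\ge\frac{Qe^{-2L}M_0}{\sqrt K}\ge c(\ln2)^\ell.$$
Finally, $J(O_\ell)\ge|W(0)|$. ∎

## VIII. Examples

### A. Example: The Cube

*Theorem 4:* There are absolute constants $c,C>0$ such that, for all $K\ge2$,
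$$\frac{c}{K(\ln2)^K}\le\kappa([0,1]^K)\le\frac{C}{K(\ln2)^K}.$$

*Proof:* Since $0<\kappa<\infty$ for each $K$, we may assume $K$ is large. The tangent cone at a $j$-dimensional face is congruent to $O_{K-j}$.

We first show that $I(O_\ell)\ge c(\ln2)^\ell$ for $\ell<K$. Take a level-one barrier. If its cost is at least $\frac12\ln2-\frac14>0$, there is nothing to prove. Otherwise (1), with $\theta=\ln2$, shows that every set of volume at most $1/4$ has mass below $1/2$. So $W(x)$ misses $A'$ for every $x\in A$.

Choose $x\in A$ with the largest $K$th coordinate. The set $W(x)$ is symmetric about the hyperplane $y_K=x_K$, and its upper half misses $A$ as well as $A'$. The cost is therefore at least $|W(x)|/2\ge c(\ln2)^\ell$. This gives
$$\kappa\le\frac CK\max_{j\ge1}j(\ln2)^{j-K}\le\frac{C}{K(\ln2)^K}.$$

Next take $T=O_{K-1}$. By Theorem 3, $J=J(T)\le1/2$ for large $K$. The set
$$S=\{y\in T:V(y,|y|)<1/(1-J)\}$$
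is bounded, open in $T$, and contains $0$. By homogeneity its volume is $J/(1-J)$. Put $A=\{0\}$, $A'=T\setminus S$ and $\rho=1_{A'}$. For $y\in A'$,
$$w_\rho(0,y)\ge V(y,|y|)-|S|\ge1.$$
Thus $I(T)\le|S|\le C(\ln2)^{K-1}$. The one-dimensional faces now give the lower bound on $\kappa$. ∎

Let $k_N$ be the least $k$ for which the mutual $k$-nearest neighbor graph is connected. Then $k_N\le D_N\le2k_N$. So in the cube, $k_N/\ln N$ also has order $(1/\ln2)^K/K$, with probability tending to one as $N\to\infty$.

### B. Example: Polygons

*Theorem 5:* For every convex polygon $\Omega$, we have $\kappa(\Omega)=1/I(\mathbb R^2)<1.03$.

*Proof:* Given a barrier in a half-plane, adjoin its mirror image. For $x\in A$ and $y\in A'$, the image of $y$ is at least as far from $x$ as $y$ is. By symmetry, its weight with $x$ is at least that of $y$. The result is thus a barrier in $\mathbb R^2$ of the same level and twice the cost. So $I(\mathbb R^2)$ is at most twice the value for a half-plane, and the interior attains the maximum in Theorem 1.

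For the bound we compare an empty region with a crowded one, as in [7], [8]. Let $x\in A$, $y\in A'$ be a closest pair of a level-one barrier in $\mathbb R^2$, at distance $r$. The density vanishes on $Z=(A+B(0,r))\setminus A$. By the Brunn–Minkowski inequality,
$$|Z|\ge\pi r^2+2r\sqrt{\pi|A|}.$$

Let $S=(A\cap B(x,r))\cup(B(y,r)\setminus B(x,r))$. The lens has no mass and $B(x,r)$ misses $A'$, so $\rho(S)=w_\rho(x,y)\ge1$. Put $b=1-\beta_2=\frac13+\frac{\sqrt3}{2\pi}$, which exceeds $1/2$. Then
$$|S|\le b\pi r^2+\min(|A|,\pi r^2)\le b\pi r^2+r\sqrt{\pi|A|}\le b|Z|.$$
By (1), with $e^\theta-1=1/b$, we get $H(\rho)\ge\ln(1+1/b)>0.971$. ∎

### C. Comparison with Smith's Experiments

For $N=180$ and $1-\alpha=0.95$, the estimate in [2] is $18$ in each of the dimensions $2$, $4$ and $8$. The simulated thresholds reported there are $13$, $14$ and $20$. Our results are asymptotic and do not predict these numbers, but they point the same way. The estimate $2\ln N$ is too large in the plane, and too small by an exponential factor in a high-dimensional cube.

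## IX. Conclusions

For uniform data in a fixed convex polytope of dimension at least two, the MNCA threshold is asymptotic to $\kappa\ln N$. A fixed change of significance level moves it by a bounded amount. The constant $\kappa$ is determined by the cheapest barrier at each face. In the cube it has order $(1/\ln2)^K/K$, a rate that already appears in the mutual near neighbor law at the boundary.

We have not evaluated $I(T)$ in closed form. Curved boundaries, and dimensions that grow with $N$, are not treated.

## References

[1] K. C. Gowda and G. Krishna, "Disaggregative clustering using the concept of mutual nearest neighborhood," *IEEE Trans. Syst. Man Cybern.*, vol. SMC-8, pp. 888–895, 1978.

[2] S. P. Smith, "Threshold validity for mutual neighborhood clustering," *IEEE Trans. Patt. Anal. Machine Intell.*, vol. 15, pp. 89–92, 1993.

[3] T. F. Cox, "Reflexive nearest neighbours," *Biometrics*, vol. 37, pp. 367–369, 1981.

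[4] M. F. Schilling, "Mutual and shared neighbor probabilities: Finite- and infinite-dimensional results," *Adv. Appl. Probab.*, vol. 18, pp. 388–405, 1986.

[5] N. Henze, "On the fraction of random points with specified nearest-neighbour interrelations and degree of attraction," *Adv. Appl. Probab.*, vol. 19, pp. 873–895, 1987.

[6] M. R. Brito, E. L. Chávez, A. J. Quiroz, and J. E. Yukich, "Connectivity of the mutual $k$-nearest-neighbor graph in clustering and outlier detection," *Statist. Probab. Lett.*, vol. 35, pp. 33–42, 1997.

[7] P. Balister, B. Bollobás, A. Sarkar, and M. Walters, "Connectivity of random $k$-nearest-neighbour graphs," *Adv. Appl. Probab.*, vol. 37, pp. 1–24, 2005.

[8] N. Ball, "A strict undirected model for the $k$-nearest neighbour graph," arXiv:1406.0716, 2014.

[9] P. Balister, B. Bollobás, A. Sarkar, and M. Walters, "A critical constant for the $k$-nearest-neighbour model," *Adv. Appl. Probab.*, vol. 41, pp. 1–12, 2009.

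[10] V. Falgas-Ravry and M. Walters, "Sharpness in the $k$-nearest neighbours random geometric graph model," arXiv:1101.3083, 2011.

[11] M. D. Penrose and X. Yang, "Largest nearest-neighbour link and connectivity threshold in a polytopal random sample," arXiv:2301.02506, 2023.

[12] M. Radovanović, A. Nanopoulos, and M. Ivanović, "Hubs in space: Popular nearest neighbors in high-dimensional data," *J. Machine Learning Res.*, vol. 11, pp. 2487–2531, 2010.
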